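# Policy Adaptation with Inexact Models: A Tight Trade-off Between Model Error and Rounds of Scoring

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent that adapts on a single trajectory often scores each model in a finite library by its prediction error and deploys the controller of the winner. We ask how accurate the models must be for this to work. Suppose that each transition has at most $K$ outcomes, one model is within Hellinger distance $\epsilon$ of the environment, all others are at least a fixed distance $c$ away, and advantages are bounded. Allow $R$ rounds of scoring, where a score is any function of the model's forecasts, the outcomes, and the forecasts of the winners of earlier rounds. We prove that the critical error is $\epsilon^2=\Theta((\log K)^{-1/R})$, with constants that depend only on $c$. Below this level, an explicit algorithm has regret that is bounded in the horizon and logarithmic in the library size. Above it, every $R$-round method has linear regret on some large library, for every horizon up to $K$. For a small constant error, $\Theta(\log\log K)$ rounds are therefore necessary and sufficient. At a fixed target accuracy, the same trade-off governs the selection of a distribution by $R$ calls to an optimizer of arbitrary objectives.**

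## I. INTRODUCTION

A standard way to adapt quickly is to prepare a model and a controller for each environment that may occur. During deployment, the agent checks the forecasts of each model against its observations and follows the controller of the best model. Every observation tests all models at once, so the cost of adaptation can be logarithmic in their number.

Zhang, Qu and Nakahira [1] developed this approach for general MDPs. They designed a bounded prediction error and proved a regret bound of order $\sqrt{H\log N}$ for $N$ separated models and horizon $H$. Their analysis requires one model to be exact, and they leave the effect of estimation error open. Since libraries are learned from data, this question decides when the approach can be trusted.

One might hope that a better prediction error would be insensitive to small model errors. We show that no prediction error has this property uniformly over large state spaces, even if it may be any function of the whole record of forecasts and outcomes. What helps is to score the library again, using the first winner as a reference. We determine, up to constants, how much each such round gains.

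### A. Contribution

The following results hold under the assumptions in the abstract, which are stated precisely in Section V.

- We give an $R$-round algorithm that tolerates $\epsilon^2\le a_c(\log K)^{-1/R}$. Its regret is $O(\log N+\epsilon^{-2})$ for every horizon.
- We prove that no $R$-round scoring method tolerates $\epsilon^2\ge A_c(\log K)^{-1/R}$. For every $H\le K$, its regret is at least $3H/4$ on a library with $\log N\le(\log HK)^{8R}$. The scores need not be additive, bounded, deterministic or efficiently computable.
- For independent samples of $T$-bit strings, we show that $R$ calls to an optimizer reach a fixed accuracy under squared Hellinger misspecification of order $T^{-1/R}$. They cannot tolerate more, even with $2^{T/4}/4$ samples.

### B. Related Work

**Multiple-model adaptation.** Selecting a controller by the prediction error of its model is classical [2], [3]. Recent regret bounds include [1], [4] and [5]. They assume an exact model, although [5] discusses a relaxation in which one candidate is closest on the whole state-action space. We determine how much error the entire class of scoring methods can withstand.

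**Robust estimation.** Estimators based on pairwise comparisons tolerate a constant amount of misspecification on any outcome space [6], [7], [8]. They run a tournament or solve a min-max problem over the class. Loss functions and scores for a single distribution are studied in [9], [10], and [10] shows that perplexity cannot rank models by total variation distance. Our results quantify the gap between one score and unrestricted comparison.

**Error amplification.** For sequences of length $T$, Rohatgi et al. [11] prove that next-token objectives amplify misspecification by a factor $\Omega(T)$, while a $\rho$-estimator does not. They also prove a conditional computational lower bound. Jiang et al. [12] study square-root amplification in proper autoregressive learning. Our lower bound is unconditional and covers arbitrary objectives on whole sequences, chosen adaptively. We know of no earlier tight bound in terms of the number of optimization rounds.

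**Techniques.** Our density update is related to Horstein's posterior bisection [13]. Hiding information in successive layers is standard in lower bounds on adaptivity [14]. Hadamard's three-circles and three-lines theorems are established tools in statistical problems such as population recovery [15]. We also use the dyadic decomposition from the Rademacher–Menshov inequality.

## II. PROBLEM FORMULATION

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and the initial state is fixed. At step $h=0,\dots,H-1$, the agent takes action $a_h$ in state $s_h$. It observes an *outcome*
$$x_h=(r_h,s_{h+1})\sim P^\star(\cdot\mid s_h,a_h),$$
where the reward $r_h$ lies in a finite subset of $[0,1]$. There are no resets.

The library is $\mathcal M=\{1,\dots,N\}$. Model $m$ has an outcome kernel $P^m$ and a deterministic controller $\pi^m=(\pi^m_h)_h$. Its *forecast* at step $h$ is the distribution $P_h^m=P^m(\cdot\mid s_h,a_h)$. The environment $P^\star$ need not belong to the library, but it is close to an unknown member $m^*$. The regret is
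$$\mathcal R_H=V_0(s_0)-\mathbb E\sum_{h=0}^{H-1}r_h,$$
where $V_h$ is the value function of $\pi^{m^*}$ in the environment $P^\star$.

**Definition 1.** An *$R$-round scoring method* draws a random seed and runs rounds $t=1,\dots,R$ at each step $h$. In round $t$, the score of model $m$ is an arbitrary extended-real function of

1. the seed and the outcomes $x_0,\dots,x_{h-1}$;
2. the index $m$ and the forecasts $P_0^m,\dots,P_{h-1}^m$;
3. the indices and forecasts so far of the winners $m_{h',t'}$ with $h'\le h$ and $t'<t$.

The winner $m_{h,t}$ is the model with the least score, with ties going to the least index. The action $a_h$ is any function of the seed, the outcomes, and the indices, forecasts and controllers of all winners so far. These functions may depend on the spaces and numerical parameters of the problem, but not otherwise on the library or environment.

One round covers maximum likelihood, all proper scoring rules, and their trimmed, windowed and median-of-means versions. It also covers the algorithm of [1], because sampling from exponential weights amounts to minimizing scores perturbed by Gumbel noise. Scores see actions only through forecasts and outcomes. Otherwise an action could carry the result of round $R$ back to round 1.

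## III. NOTATION

Logarithms are natural unless a base is shown, and $z^+=\max(z,0)$. The Hellinger distance is $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The *affinity* is $\sum_x\sqrt{p(x)p'(x)}=1-D^2/2$. At a fixed step $h$, $\operatorname{avg}$ denotes the average over $i=0,\dots,h-1$. Constants with subscript $c$ depend only on $c$.

## IV. ALGORITHM DESIGN

Let $\ell_i^m=\log P_i^m(x_i)$, and let $\ell_i^\star$ be the corresponding unknown value for the environment. These values range over an interval of length about $\log K$. The best model can be badly wrong on an $\epsilon^2$ fraction of the data, which costs it about $\epsilon^2\log K$ in average log-likelihood.

If $\ell_i^\star$ were known roughly, we could clip the log-likelihood to a short window around it. The first $R-1$ rounds search for these windows, for all observations at once. Each observation has a sub-probability density $f_{i,t}$ on the possible values of $\ell_i^\star$. A model is rewarded by the quantile that it reaches, and the density is then concentrated near the winner.

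The algorithm takes the parameters $\epsilon,c,K$ of Section V and sets
$$M=2\log\frac8{c^2},\qquad \beta=\frac{c^2}{4M},\qquad \lambda=\frac{24M}{\beta},\qquad \kappa=\frac{600\epsilon^2}{c^2},$$
$$g=\log\frac1{2\kappa},\qquad k=\max\Big\{1,\Big\lceil\frac{\lambda(R-1)}g\Big\rceil\Big\},\qquad J=\Big[-\log\frac{4K}\beta-M,\ M\Big].$$

**Algorithm 1** Adaptation by repeated scoring (step $h$)

1. For each $i<h$, set $f_{i,1}=\min\{\kappa,1/|J|\}\,\mathbf 1_J$.
2. For $t=1,\dots,R-1$, let $F_{i,t}(v)=\int_{-\infty}^v f_{i,t}$. Choose $m_{h,t}$ to maximize $\sum_iF_{i,t}(\ell_i^m)$, and set
$$f_{i,t+1}(v)=\min\left\{\kappa,\ \frac{f_{i,t}(v)}{2\kappa}\exp\left(-\frac{|F_{i,t}(v)-F_{i,t}(\ell_i^{m_{h,t}})|}{\kappa}\right)\right\}.$$
3. Let $\bar f_i$ be the average of $f_{i,R-k+1},\dots,f_{i,R}$, and let $\Psi_i(v)=\int_{-\infty}^v\min\{1,2\bar f_i/\kappa\}$.
4. Choose $m_{h,R}$ to maximize $\sum_i\Psi_i(\ell_i^m)$, and play $\pi_h^{m_{h,R}}(s_h)$.

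After negating the objectives, this is an $R$-round scoring method.

## V. PERFORMANCE GUARANTEE

Fix $0<\epsilon<c<\sqrt2$ and an integer $K\ge2$. Each assumption is required for all $(s,a)$.

**Assumption 1 (accuracy).** $D\big(P^\star(\cdot\mid s,a),P^{m^*}(\cdot\mid s,a)\big)\le\epsilon$.

**Assumption 2 (separation).** $D\big(P^\star(\cdot\mid s,a),P^{m}(\cdot\mid s,a)\big)\ge c$ for every $m\ne m^*$.

**Assumption 3 (branching).** $P^\star(\cdot\mid s,a)$ is supported on at most $K$ outcomes.

**Assumption 4 (bounded advantage).** For every $h$, $\ V_h(s)-\mathbb E[r_h+V_{h+1}(s_{h+1})\mid s_h=s,a_h=a]\le d$.

Assumption 2 is the Hellinger counterpart of the separation condition in [1], and Assumption 4 is its advantage condition.

**Theorem 1.** There are $a_c,C_c>0$ such that, for every $R\ge1$, if Assumptions 1–4 hold and
$$\epsilon^2\le a_c(\log K)^{-1/R},\tag{1}$$
then Algorithm 1 satisfies $\mathcal R_H\le C_c\,d\,(\log N+\epsilon^{-2})$ for every $H$.

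The parameter $\epsilon$ is only an upper bound on the error. Taking equality in (1) gives regret of order $d(\log N+(\log K)^{1/R})$.

**Theorem 2.** There is $A_c$ with the following property. Let $R\ge1$, and suppose that
$$\epsilon^2\ge A_c(\log K)^{-1/R}\qquad\text{and}\qquad(\log HK)^{8R}\le K^{1/4}.\tag{2}$$
Then every $R$-round scoring method has $\mathcal R_H\ge3H/4$ on some instance that satisfies Assumptions 1–4 with $d=1$ and $\log N\le(\log HK)^{8R}$. In this instance, each controller is optimal for its own model, and $\pi^{m^*}$ is optimal for the environment. The first condition in (2) implies the second whenever $H\le K$.

The theorems give a strict hierarchy. Fix $R$, take $H=K$ large, and let $\epsilon^2=A_c(\log K)^{-1/R}$. Every $R$-round method has linear regret on one of the instances of Theorem 2. Algorithm 1 with $R+1$ rounds has polylogarithmic regret on all of them.

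For a fixed error with $\epsilon^2\le a_c/e$, they show that $\lceil\log\log K\rceil$ rounds suffice and that more than $\log\log K/\log(A_c/\epsilon^2)$ are needed.

## VI. PROOF OUTLINE

**Step 1.** We show that each preliminary round increases the density near $\ell_i^\star$ by a factor of order $\epsilon^{-2}$ on average, until it reaches the cap $\kappa$. Call a model *far* if it is at distance at least $c$ from the environment at every $(s,a)$. Appendix A proves the following lemma and deduces Theorem 1.

**Lemma 1.** Under Assumptions 1 and 3 and condition (1),
$$\mathbb P(m_{h,R}\text{ is far})\le Ne^{-hc^2/8}+e^{-6h\epsilon^2}+e^{-h\beta/12}.$$

**Step 2.** For the lower bound, the sharpness of each forecast is encoded by $R$ geometric digits. The accurate model copies all digits, except for rare erasures. A decoy in layer $t$ lowers digit $t$ by one. Since the geometric law is memoryless, these two operations have the same marginal distribution (Appendix B).

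**Step 3.** Equal marginals are not enough, because a score could still prefer the accurate model in most pairs. We join the two operations by a polynomial family of operators that are contractions on a complex disc. The three-circles theorem then shows that, under any ordering, some decoy is very likely to come first (Appendix C).

**Step 4.** It follows that round $t$ returns a decoy from one of the first $t$ layers, and reveals nothing about later digits. After $R$ rounds, the accurate model has not been found (Appendix D).

## VII. APPLICATIONS

### A. The prediction error of Zhang, Qu and Nakahira

The transition term in [1] rewards $P_h^m(x_h)/\|P_h^m\|_2$ when rewards are constant. Let the environment be uniform on $K$ outcomes. Model 1 scales this law by $1-\delta$ and puts mass $\delta=K^{-1/2}$ on a new outcome. Model 2 is uniform on $2K$ outcomes that include the original $K$.

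Their squared distances to the environment are at most $2/\sqrt K$ and exactly $2-\sqrt2$. Nevertheless, their expected terms satisfy
$$\frac{(1-\delta)/K}{\sqrt{(1-\delta)^2/K+\delta^2}}<\frac1{\sqrt{2K}}.$$
This prediction error thus prefers the wrong model already at $\epsilon^2=2/\sqrt K$. The best one-round tolerance is of order $1/\log K$.

### B. Selecting a sequence model

Consider $n$ independent samples from a law $p$ on $\{0,1\}^T$ and a class of $N$ distributions. A *call* submits an objective and receives a minimizer in the class, with ties going to the least index. The objective can be any function of a candidate's index and entire distribution. It may depend on the sample, a random seed, and the indices and entire distributions returned by earlier calls. The learner has no other access to the class.

**Corollary 1.** Fix $c\in(0,\sqrt2)$ and $R\ge1$.

(a) Suppose that some member has $D^2\le a_cT^{-1/R}$ from $p$, and that $n\ge C'_c(\log N+T^{1/R})$. Then $R$ calls find a member within distance $c$ of $p$ with probability at least $0.9$.

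(b) Suppose that $2A_cT^{-1/R}<c^2$ and $n\le2^{T/4}/4$. For every learner that makes $R$ calls, there are a law $p$ and a class with $\log N\le T^{8R}$ such that some member has $D^2\le2A_cT^{-1/R}$ from $p$, but with probability at least $3/4$ every returned member is at distance at least $c$.

For example, selection by a single objective amplifies misspecification by a factor $\Omega(T)$, whether or not the objective decomposes over tokens or samples.

## VIII. CONCLUSION

For separated libraries with bounded advantages, $R$ rounds of scoring tolerate a squared model error of order $(\log K)^{-1/R}$, and no choice of scores improves this order. The lower bound concerns the methods of Definition 1. It does not cover methods that inspect the value functions of unselected models, and it uses large libraries. We have not determined the trade-off for small $N$ or the best dependence on $c$.

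## APPENDIX

### A. Proofs of Lemma 1 and Theorem 1

*Constants.* Choose $C_0=C_0(c)\ge2$ so that $|J|\le C_0\log K$ for all $K\ge2$. Set $a_c=c^2e^{-\lambda}/(1200C_0)$. Condition (1) gives $g\ge\lambda+\log C_0+R^{-1}\log\log K$. Hence $g\ge\lambda$ and $R(g-\lambda)\ge\log|J|$, so
$$\big(\log(\kappa|J|)\big)^+\le(R-1)(g-\lambda).\tag{3}$$
Also, $\epsilon^2\le2a_c$ and $e^{-\lambda}\le e^{-M}=c^4/64$ give $\epsilon\le c^2/100$.

*A good event.* Fix $h\ge1$ and write $\Delta_i^m=\ell_i^m-\ell_i^\star$. Consider three conditions.

- **(G1)** $\operatorname{avg}\max(\Delta_i^m,-M)$ is at most $c^2/2$ for every $m$, and at most $-c^2/2$ for every far $m$.
- **(G2)** $\operatorname{avg}\min(|\Delta_i^{m^*}|,2/\kappa)\le c^2/8$.
- **(G3)** At most a $\beta/2$ fraction of the indices have $\ell_i^\star<-\log(4K/\beta)$.

Given the past and $a_i$, the expectation of $\exp(\max(\Delta_i^m,-M)/2)$ is at most the affinity plus $c^2/8$. This is at most $e^{c^2/8}$ for every model and $e^{-3c^2/8}$ for a far model. Markov's inequality for the product over $i$ shows that (G1) fails with probability at most $Ne^{-hc^2/8}$.

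For the other conditions we use the multiplicative Chernoff bound. If adapted variables lie in $[0,v]$ and have conditional means at most $u$, their average exceeds $2u$ with probability at most $e^{-hu/(3v)}$.

For $\Delta=\Delta_i^{m^*}$, we have $\mathbb E(e^{\Delta/2}-1)^2\le\epsilon^2$ conditionally, and $|e^{\Delta/2}-1|\ge\min(|\Delta|,1)/3$. Therefore
$$\mathbb E\min(|\Delta|,2/\kappa)\le3\epsilon+18\epsilon^2/\kappa\le c^2/16.$$
So (G2) fails with probability at most $e^{-6h\epsilon^2}$. By Assumption 3, each event counted in (G3) has conditional probability at most $\beta/4$. So (G3) fails with probability at most $e^{-h\beta/12}$.

The rest of the argument is deterministic and assumes (G1)–(G3).

*Progress in one round.* The substitution $u=F_{i,t}(v)$ shows that $\int f_{i,t+1}\le1$. Thus every $F_{i,t}$ is nondecreasing, $\kappa$-Lipschitz and $[0,1]$-valued. For $t<R$, put
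$$w_{i,t}=F_{i,t}(\ell_i^{m_{h,t}})-F_{i,t}(\ell_i^\star).$$
By (G1), $\operatorname{avg}w_{i,t}^+\le\kappa(M+1)\le2\kappa M$. The winner does at least as well as $m^*$, so (G2) gives $\operatorname{avg}w_{i,t}\ge-\kappa c^2/8\ge-\kappa M$. Hence $\operatorname{avg}|w_{i,t}|\le5\kappa M$.

Let $p_{i,t}=|w_{i,t}|/\kappa+M$, so that $\operatorname{avg}p_{i,t}\le6M$. Call $i$ *regular* if
$$\ell_i^\star\ge-\log(4K/\beta)\qquad\text{and}\qquad\sum_{t<R}p_{i,t}\le\lambda(R-1)/2.$$
By (G3) and Markov's inequality, at least a $1-\beta$ fraction of the indices are regular.

*Localization.* Fix a regular $i$. We claim that $\bar f_i\ge\kappa/2$ on $J_i=[\ell_i^\star-M,\ell_i^\star+M]\subseteq J$. Let $\delta_t=\log(\kappa/\inf_{J_i}f_{i,t})\ge0$. By (3) and the update rule,
$$\delta_1\le(R-1)(g-\lambda),\qquad\delta_{t+1}\le(\delta_t-g+p_{i,t})^+.$$
If $R=1$, then $\delta_1=0$ and the claim holds.

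Otherwise $k\le R-1$. Put $t_0=R-k$. By induction,
$$\delta_{t_0}\le(\delta_1-(t_0-1)g)^++\sum_{t<t_0}p_{i,t}.$$
Let $j$ count the zeros among $\delta_{t_0+1},\dots,\delta_R$. Sum the inequality $\delta_{t+1}\le\delta_t+p_{i,t}-g\mathbf 1\{\delta_{t+1}>0\}$ over $t_0\le t<R$, and use $\delta_R\ge0$. This gives
$$jg\ge\min\{kg,\ (R-1)g-\delta_1\}-\sum_{t<R}p_{i,t}\ge\lambda(R-1)/2.$$
Since $2j$ is an integer, $2j\ge k$. At least half of the averaged densities therefore equal $\kappa$ on $J_i$, which proves the claim.

*The last round.* Each $\Psi_i$ is nondecreasing and 1-Lipschitz, with values in $[0,2/\kappa]$. For regular $i$, it has slope 1 on $J_i$, so
$$\Psi_i(\ell_i^m)-\Psi_i(\ell_i^\star)\le\max(\Delta_i^m,-M).$$
For other $i$, this holds with $M$ added on the right. For a far model, the average of the left side is thus at most $-c^2/2+\beta M=-c^2/4$. For $m^*$, it is at least $-c^2/8$ by (G2). No far model wins, which proves Lemma 1. □

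Telescoping gives $\mathcal R_H=\sum_h\mathbb E[V_h(s_h)-r_h-V_{h+1}(s_{h+1})]$. Given the past and the action, a term has mean zero if $m_{h,R}=m^*$, and mean at most $d$ otherwise. By Assumption 2 and Lemma 1,
$$\mathcal R_H\le d\sum_{h\ge0}\Big(\min\{1,Ne^{-hc^2/8}\}+e^{-6h\epsilon^2}+e^{-h\beta/12}\Big)\le C_cd(\log N+\epsilon^{-2}).$$
This proves Theorem 1. □

### B. The hard instance

*Parameters.* Set
$$\eta=\frac{1-c^2/2}5,\qquad\gamma=\frac{\eta\epsilon^2}2,\qquad q=1-\gamma,\qquad W=\lfloor\sqrt K\rfloor,\qquad X=HK,$$
$$\sigma=\frac{\gamma^3}{48},\qquad\theta=\frac{\sigma^2}{2\log X},\qquad b=\lceil6/\theta\rceil+2.$$
Take $A_c\ge2e$. The first condition in (2) gives $\log K\ge(A_c/2)^R$ and $1/\gamma\le2\log K/(\eta A_c)$. By increasing $A_c$, we may assume that $K$ exceeds any given constant and that
$$R\le\log\log K,\qquad1/\gamma\le\log K,\qquad b\le(\log X)^7.$$
In particular $(2\log K)^{8R}\le K^{1/4}$, which proves the last sentence of Theorem 2.

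Define the geometric laws $\nu(y)=\gamma q^{y-1}$ for $y\ge1$ and $\mu(z)=\gamma q^z$ for $z\ge0$.

*Words.* A *word* is a sequence of $R$ positive integers, called digits, or the symbol $\bot$. Order words lexicographically, with $\bot$ least. A sequence is *short* if its digits sum to at most $R/(\eta\gamma)$. The number of short words is
$$B=\binom{\lfloor R/(\eta\gamma)\rfloor}{R}\le\Big(\frac e{\eta\gamma}\Big)^R.$$
By Markov's inequality, a word with independent $\nu$ digits is short with probability at least $1-\eta$. The *level* of a word is the number of short words less than or equal to it. Level is nondecreasing, and any word below a short word has a strictly smaller level.

*Arrays.* Let $\Sigma$ be an alphabet of size $\lceil\eta^{-2}\rceil$, and let $\mathcal V$ be the set of strings over $\Sigma$ of length at most $B$. For large $A_c$, (2) gives $|\mathcal V|\le\sqrt K$.

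The set of *cells* is $I=\{0,\dots,H-1\}\times\{1,\dots,W\}$. An array $v\in\mathcal V^I$ defines a *signal* law at each step $h$: draw $w$ uniformly, and output $w$ together with a uniform string in $\Sigma^B$ that begins with $v_{h,w}$. There are at most $K$ signals.

*The environment.* Each cell $i$ independently receives a uniform key $\xi_i\in\Sigma^B$ and a word $y_i$ with independent $\nu$ digits. The environment's entry in cell $i$ is the prefix of $\xi_i$ whose length is the level of $y_i$.

*The library.* Put $n_t=X^{b^{R+1-t}}$ for $t\le R$, and $n_{R+1}=1$. Layer $t\le R$ has $n_t-n_{t+1}$ decoys, and layer $R+1$ consists of $m^*$. Thus $N=n_1$ and $\log N\le(\log X)^{8R}$. Indices are assigned by a uniform permutation. Each model receives a word in each cell.

- For $m^*$, the word is $\bot$ with probability $\gamma$, and $y_i$ otherwise.
- For a decoy in layer $t$, the word is $\bot$ if $y_{i,t}=1$. Otherwise it is $(y_{i,1},\dots,y_{i,t-1},y_{i,t}-1)$ followed by $R-t$ fresh $\nu$ digits.

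The model's entry is the prefix of $\xi_i$ whose length is the level of its word. Finally, each entry of each model is *scrambled* with probability $\gamma$, meaning that it is replaced by a uniform element of $\mathcal V$. All these random choices are independent.

*The MDPs.* A state consists of a clock modulo $H$ and the latest signal. Under every action, the clock advances and a new signal is drawn from the relevant array. Let $\mathcal A=\{0,\dots,16H\}$, and draw a nonzero action $a^*$ uniformly and independently.

In the environment and in $m^*$, the reward is $\mathbf 1\{a=a^*\}$, and $\pi^{m^*}\equiv a^*$. In every decoy, the reward is zero and the controller plays action 0. The optimality claims of Theorem 2, Assumption 3, and Assumption 4 with $d=1$ all hold.

Signals do not depend on actions, so we may draw them in advance. Define $\hat\xi$ from $\xi$ by replacing the key of each observed cell with the string observed there. Let $\Xi$ consist of $\hat\xi$ and the list of observed cells. It determines all signals.

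**Lemma 2.** (i) Assumptions 1 and 2 hold with probability at least $15/16$.

(ii) $\Xi$ is independent of all words, scrambling choices and indices. Every model's array is unchanged if it is built from $\hat\xi$ in place of $\xi$.

*Proof.* (i) Require the following at every step. At most a $2\eta$ fraction of the words $y_i$ are not short. At most a $2\gamma$ fraction of the words of $m^*$ are $\bot$. At most a $2\gamma$ fraction of each model's entries are scrambled. By Hoeffding's inequality and $\gamma\le\eta$, some requirement fails with probability at most $H(N+2)e^{-2W\gamma^2}$. This is at most $1/16$, because $\log H$ and $\log N$ are at most $K^{1/4}$ and $\gamma\ge1/\log K$.

The affinity of two signal laws is the average of their affinities in the $W$ cells. For $m^*$ and the environment, it is at least $1-4\gamma$, so $D^2\le8\gamma\le\epsilon^2$.

A decoy's word is strictly below $y_i$. If $y_i$ is short and the entry is not scrambled, the cell affinity is therefore at most $|\Sigma|^{-1/2}\le\eta$. The total affinity is at most $3\eta+2\gamma\le1-c^2/2$. Including the reward cannot increase it.

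(ii) Condition on the words, scrambling choices and indices. The observed cells are uniform. Each observed string is a prefix of a uniform key followed by fresh uniform symbols. Hence $\hat\xi$ is uniform and independent of the observed cells, whatever the conditioning. No model's word exceeds $y_i$, and $\hat\xi_i$ agrees with $\xi_i$ up to the level of $y_i$. □

### C. No ordering favors the later layers

For a bounded function $f$ on $\{0,1,\dots\}$ and $\alpha\in\mathbb C$, define $\chi_0=f(0)$ and, for $y\ge1$,
$$\chi_y=(1-\alpha)f(y)+\alpha\chi_{y-1},\qquad(U_\alpha f)(y)=q\alpha f(y)+(1-q\alpha)\chi_{y-1}.$$
For each $y$, this is a polynomial in $\alpha$. Moreover $U_\alpha1=1$, and
$$U_0f(y)=f(y-1),\qquad U_1f(y)=qf(y)+\gamma f(0).$$
Thus $U_0$ lowers a digit, while $U_1$ erases it with probability $\gamma$. Let $\mathbb D=\{\alpha:|\alpha-\frac12|\le\frac12+\sigma\}$.

**Lemma 3.** For $\alpha\in\mathbb D$,
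$$\mathbb E_\nu U_\alpha f=\mathbb E_\mu f,\qquad\|U_\alpha f\|_{L^2(\nu)}^2\le(1+\gamma)\|f\|_{L^2(\mu)}^2.$$
If $0\le f\le1$ and $|\alpha|\le1/3$, then $|U_\alpha f-U_0f|\le6|\alpha|$ pointwise.

*Proof.* On $\mathbb D$, both $|\alpha|$ and $|1-\alpha|$ are at most $1+\sigma$. Shifting a sequence to the right multiplies its $L^2(\mu)$ norm by $\sqrt q\le1-\gamma/2$. Apply the recursion on finite initial ranges and take limits to get
$$\|\chi\|\le\frac{1+\sigma}{1-(1+\sigma)(1-\gamma/2)}\|f\|\le\frac3\gamma\|f\|.$$
Put $e_y=f(y)-\chi_{y-1}$ for $y\ge1$, and $e_0=0$. Then $\|e\|\le4\|f\|/\gamma$.

Since $U_\alpha f(y)=\chi_{y-1}+q\alpha e_y$ and $\chi_y=\chi_{y-1}+(1-\alpha)e_y$, direct expansion gives
$$U_\alpha f(y)+q\chi_y=qf(y)+\chi_{y-1},$$
$$|U_\alpha f(y)|^2+q|\chi_y|^2=q|f(y)|^2+|\chi_{y-1}|^2+q\big(q|\alpha|^2+|1-\alpha|^2-1\big)|e_y|^2.$$
Multiply by $\nu(y)$ and sum over $y\ge1$. Because $\nu(y)=\mu(y-1)$ and $q\nu(y)=\mu(y)$, the $\chi$ terms telescope. We obtain equality of the means and
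$$\|U_\alpha f\|^2=\|f\|^2+\big(q|\alpha|^2+|1-\alpha|^2-1\big)\|e\|^2.$$
The bracket is at most $2|\alpha-\frac12|^2-\frac12\le3\sigma$, and $48\sigma/\gamma^2=\gamma$.

For the last claim, induction gives $|\chi_y|\le2$, so $|e_y|\le3$. Both $|U_\alpha f(y)-\chi_{y-1}|$ and $|\chi_{y-1}-f(y-1)|$ are then at most $3|\alpha|$. □

Let $\mathcal F_t$ be generated by the seed, $\Xi$, the first $t$ digits of every $y_i$, and the indices and arrays of layers $1,\dots,t$. For the rest of this section, fix $t\le R$ and condition on $\mathcal F_{t-1}$. By Lemma 2(ii), $Y=(y_{i,t})_{i\in I}$ has law $\nu^I$. The set $\mathcal M_t$ of indices in layers $t$ and above is known and has size $n_t$.

Let $v_i(0)$ be the empty string. For $z\ge1$, form the word $(y_{i,1},\dots,y_{i,t-1},z)$ followed by fresh $\nu$ digits. Let $v_i(z)$ be the prefix of $\hat\xi_i$ whose length is the level of this word. For $\psi:\mathcal V\to\mathbb C$, define
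$$\Gamma_{\alpha,i}\psi=q\,U_\alpha f+\frac\gamma{|\mathcal V|}\sum_{v\in\mathcal V}\psi(v),\qquad\text{where }f(z)=\mathbb E\,\psi(v_i(z)).$$
Let $\Gamma_\alpha(y,\cdot)$ be the product of these cell kernels and the uniform law on $\mathcal M_t$. It is a complex measure on the finite set $\Omega=\mathcal M_t\times\mathcal V^I$. Let $\bar\mu_i=\nu\Gamma_{0,i}$ and $\bar\mu=\nu^I\Gamma_0$. We need three properties.

**(P1)** For $\alpha\in\mathbb D$, the operator $\Gamma_\alpha:L^2(\bar\mu)\to L^2(\nu^I)$ has norm at most 1.

Indeed, $\Gamma_{\alpha,i}$ preserves means by Lemma 3. The same lemma, applied to $f-\mathbb E_\mu f$, gives
$$\operatorname{Var}_\nu(\Gamma_{\alpha,i}\psi)\le q^2(1+\gamma)\operatorname{Var}_\mu f\le q\operatorname{Var}_\mu f\le\operatorname{Var}_{\bar\mu_i}\psi.$$
The last step uses Jensen's inequality and the fact that $\bar\mu_i$ dominates $q$ times the law of $v_i(z)$ with $z\sim\mu$. So each cell operator is a contraction, and so is their tensor product.

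**(P2)** If $|\alpha|\le X^{-2}$, then $|\Gamma_\alpha(y,\omega)|\le2\Gamma_0(y,\omega)$ for all $y,\omega$.

Scrambling gives $\Gamma_{0,i}(y_i,v)\ge\gamma/|\mathcal V|\ge1/K$. By Lemma 3, the ratio in question is at most $(1+6K/X^2)^{HW}\le2$.

**(P3)** $\Gamma_1(y,\omega)\le K^{HW}\bar\mu(\omega)$, because $\bar\mu_i(v)\ge1/K$.

**Lemma 4.** Fix any total order $\preceq$ on $\Omega$, and let $\phi(y,\omega)=\Gamma_0(y,\{\omega':\omega'\preceq\omega\})$. If $Z\sim\Gamma_1(Y,\cdot)$, then for $0<u\le1/2$,
$$\mathbb P\big(\phi(Y,Z)\le u\big)\le Xu^{\theta/2}.$$

*Proof.* The set $E_y=\{\omega:\phi(y,\omega)\le u\}$ is an initial segment of $\Omega$, and $\Gamma_0(y,E_y)\le u$.

Represent the elements of $\Omega$, in order, by consecutive subintervals of $[0,1)$ with lengths $\bar\mu(\omega)$. For an interval $Q$, let $\psi_Q(\omega)$ be the fraction of the subinterval of $\omega$ that lies in $Q$. Then $\|\psi_Q\|^2_{L^2(\bar\mu)}\le\mathbb E_{\bar\mu}\psi_Q=|Q|$.

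Binary expansion splits $[0,\bar\mu(E_y))$ into sets $Q_j(y)$, $j\ge0$, each empty or a dyadic interval of length $2^{-j}$. Thus $\mathbf 1_{E_y}=\sum_j\psi_{Q_j(y)}$. For a finite set $\mathcal Y$ of digit vectors, define the polynomials
$$\Phi_j(\alpha)=\sum_{y\in\mathcal Y}\nu^I(y)\,(\Gamma_\alpha\psi_{Q_j(y)})(y).$$
Group the terms by the interval $Q=Q_j(y)$. By (P1) and two applications of Cauchy–Schwarz,
$$|\Phi_j(\alpha)|\le\sum_Q\sqrt{\nu^I\{y:Q_j(y)=Q\}\,|Q|}\le1\qquad(\alpha\in\mathbb D).$$
By (P2), $|\Phi_j(\alpha)|\le2u$ for $|\alpha|\le X^{-2}$.

Put $\tau=1/(1+2\sigma)$. The map
$$\alpha(\zeta)=\frac12+\Big(\frac12+\sigma\Big)\frac{\zeta-\tau}{1-\tau\zeta}=\Big(\frac12+\sigma\Big)\frac{(1-\tau^2)\zeta}{1-\tau\zeta}$$
sends the closed unit disc onto $\mathbb D$. It satisfies $|\alpha(\zeta)|\le|\zeta|$ for $|\zeta|\le1/2$. It sends $\rho=2\tau/(1+\tau^2)$ to 1, and $1-\rho\ge\sigma^2$.

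Hadamard's three-circles theorem says that the logarithm of the maximum modulus is convex in the logarithm of the radius. Applying it to $\Phi_j\circ\alpha$ at radii $X^{-2}<\rho<1$ gives
$$\Phi_j(1)\le(2u)^{\log(1/\rho)/(2\log X)}\le(2u)^\theta.$$

By (P3), we also have $\Phi_j(1)\le2^{j_0-j}$, where $j_0=HW\log_2K$. Use the first bound for $j\le j_0$, and the geometric mean of the two for $j>j_0$. Then
$$\sum_j\Phi_j(1)\le(j_0+5)(2u)^{\theta/2}\le Xu^{\theta/2}.$$
The left side equals $\mathbb P(Y\in\mathcal Y,\ Z\in E_Y)$. Let $\mathcal Y$ increase to the set of all digit vectors. □

### D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Run the method on the random instance of Appendix B. Define an *ideal run* with the same seed and signals and with two changes. All observed and forecast rewards are zero, and round $t$ minimizes only over layers $1,\dots,t$.

By induction on $t$, the ideal winners of round $t$, at all steps, are $\mathcal F_t$-measurable. Hence the ideal score in round $t$ at step $h$ is an $\mathcal F_{t-1}$-measurable function of a model's index and array.

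Fix $h,t$ and condition on $\mathcal F_{t-1}$. Order $\Omega$ by this score, then by index, then arbitrarily. Fix one position in a layer above $t$, and let $Z$ be the index and array of the model there. We claim that $Z\sim\Gamma_1(Y,\cdot)$ given $Y$. This is immediate for $m^*$. For a decoy in layer $t'>t$, a word is $\bot$ exactly when $y_{i,t'}=1$, which has probability $\gamma$. Otherwise $y_{i,t'}-1$ again has law $\nu$, so all digits after the first $t$ are independent with law $\nu$. This proves the claim.

Given $Y$, the arrays in layer $t$ are independent of each other and of $Z$, and have the array law of $\Gamma_0(Y,\cdot)$. We may generate them by drawing such an array for every index in $\mathcal M_t$, then discarding the $n_{t+1}$ arrays whose indices belong to later layers.

Let $L=X^{b^{R-t}}$, so that $L\ge\max(X,n_{t+1})$ and $n_t=L^b$. Take $u=L^{-6/\theta}$. By Lemma 4, $\phi(Y,Z)>u$ except with probability $XL^{-3}\le L^{-2}$.

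Given $(Y,Z)$, the number of generated index-array pairs that are $\preceq Z$ is a sum of independent indicators with mean $n_t\phi(Y,Z)$. When $\phi>u$, this mean is at least $L^2$. By Chebyshev's inequality, the number then exceeds $L$ except with probability $4L^{-2}$. In that case at least one such pair is not discarded, so a decoy in layer $t$ beats $Z$.

There are at most $L$ positions in later layers. The probability that one of them minimizes the ideal score over the whole library is therefore at most $5/L\le5/X$. Summing over $h$ and $t$ gives at most $5R/K\le1/16$.

The ideal run uses only decoys as winners, so its actions are independent of $a^*$. It plays $a^*$ with probability at most $1/16$. Outside these two events, induction on steps and rounds shows that the real run equals the ideal run and earns nothing.

By Lemma 2(i), with probability at least $13/16$ the instance satisfies all assumptions and the method earns nothing. Some fixed valid instance therefore gives zero reward with probability at least $3/4$. Since $V_0(s_0)=H$ and the total reward never exceeds $H$, its regret is at least $3H/4$. □

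*Proof of Corollary 1.* Put $K=2^T$, so that $T^{-1/R}\le(\log K)^{-1/R}\le2T^{-1/R}$.

For (a), apply Lemma 1 with $h=n$ and $\epsilon^2=a_cT^{-1/R}$. That lemma does not use Assumption 2, and each round is one call.

For (b), use Appendix B with $H=1$ and $\epsilon^2=2A_cT^{-1/R}$, and embed the signals in $\{0,1\}^T$. Draw $n$ independent signals from the single row of cells. The observed cells are independent of the instance, and are distinct except with probability $n^2/(2W)\le1/16$.

Conditionally on their being distinct, the proof of Lemma 2(ii) applies unchanged. A model's entire distribution is determined by its array, so the ideal-run argument applies to the $R$ calls. With probability at least $13/16$, the instance is valid and every returned model is a decoy. Fixing a suitable instance completes the proof. □
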